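# MOLLIFIER SUBGRADIENTS OF DIRECTIONALLY LIPSCHITZ FUNCTIONS WITH JUMPS: A CLASSIFICATION OF THE LOG-CONCAVE KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ermoliev, Norkin and Wets proved that the mollifier subgradients of a locally Lipschitz function generate its Clarke subgradients. We extend this equality to functions with jumps. Let $f$ be strongly (or just essentially) lower semicontinuous, locally bounded and of polynomial growth. Average it with the dilations of a continuous log-concave kernel, and take limits of gradients only where the averaged values tend to $f(x)$. These limits and their horizon directions generate the Clarke–Rockafellar subgradients, at every directionally Lipschitz point of every such $f$, if and only if the kernel is *flat*, a condition on half-spaces of small mass. Radial log-concave kernels are flat. In dimension at least two, the kernel of the twice iterated Steklov average is not. For locally integrable functions and Lipschitz log-concave kernels with compact support, the criterion is smoothness of the support.

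**Keywords:** discontinuous optimization, averaged functions, subgradients, gradient consistency, directionally Lipschitz functions, log-concave densities, epi-convergence.

## 1. Introduction

Fixed charges, threshold events and discontinuous penalties all lead to objectives with jumps. One way to minimize such a function $f$ is to replace it by averages $f^\nu=f\star\psi^\nu$, whose gradients can be estimated from values of $f$, and to let the densities $\psi^\nu$ concentrate at the origin. Methods of this kind go back to Gupal and Norkin [9]; recent ones are due to Andrieu, Chopin, Fincato and Gerber [1] and to Miasojedow and Zakrzewski [11]. They produce points where the smoothed gradient is small, and one needs to know what this says about $f$.

Ermoliev, Norkin and Wets [8] introduced for this purpose the set $\partial_\psi f(x)$ of cluster points of $\nabla f^\nu(x^\nu)$ as $x^\nu\to x$. They proved that it contains $0$ at the local minimizers of a strongly lower semicontinuous function [8, theorem 4.7]. They also proved that it lies in the set $\partial_Cf(x)$ defined by Clarke's difference quotients, and that its convex hull equals $\partial_Cf(x)$ when $f$ is locally Lipschitz [8, theorem 4.10]. The equality thus excludes discontinuous functions. Moreover, at a jump both sets can be too large. If $f(x)=x$ for $x\le0$ and $f(x)=1$ for $x>0$, both contain $0$ at the origin, although $f$ decreases to the left. The Clarke–Rockafellar set $\bar\partial f(0)$, defined through the epigraph, is $[1,\infty)$.

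The Lipschitz case has been developed by Rockafellar and Wets [14, theorem 9.67], Czarnecki and Rifford [6], Burke, Hoheisel and Kanzow [3] and Le [10]. Burke and Hoheisel [2] treat convex composite functions by infimal convolution, and Schechtman [15] studies gradient limits of definable families. Closest to our subject are the gradient formulas for the directionally Lipschitz functions of Rockafellar [13], obtained by Burke, Lewis and Overton [4] and by Drusvyatskiy, Ioffe and Lewis [7]; see also Burke and Lin [5]. For finite-valued functions the formulas of [4] and [7] require continuity, since ordinary gradients do not detect a jump. We know of no earlier theorem that recovers $\bar\partial f$ from averaged functions for directionally Lipschitz functions with arbitrary jumps.

We remove the Lipschitz assumption in two ways, assuming a little less than strong lower semicontinuity. First, with the definitions of [8] unchanged, there is a sequence of mollifiers, depending on $f$, for which $\partial_\psi f=\partial_Cf$ everywhere, with no convex hull (theorem 4.1).

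Second, and this is the main result, we fix a continuous log-concave kernel and keep only the sequences with $f^\nu(x^\nu)\to f(x)$. The resulting smaller set still contains $0$ at local minimizers. Theorem 4.4 determines the kernels for which this set, with its horizon directions, generates $\bar\partial f(x)$ at all directionally Lipschitz points of locally bounded functions of polynomial growth. For the same kernels, an identity between subderivatives holds at all points, directionally Lipschitz or not. Theorem 4.5 gives the corresponding classification for locally integrable functions and Lipschitz kernels with compact support.

The kernel matters because $\bar\partial f(x)$ ignores the values of $f$ beyond a jump, whereas the average does not. Those values receive little weight, but their effect on the gradient is magnified by the inverse of the smoothing radius. For flat kernels this effect is dominated by that of the jump itself. For the other log-concave kernels it can create false stationary points.

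Section 2 collects what follows from epi-convergence alone. Section 3 introduces flat kernels and proves the estimate on which the positive results rest. Section 4 contains the theorems. Section 5 draws the consequences for stationary points, and shows that the directional Lipschitz assumption cannot be dropped from the subgradient formula.

## 2. Attentive convergence

Throughout, $f:\mathbb R^n\to\mathbb R$ is lower semicontinuous (lsc), $\mathbb B$ is the closed unit ball, and con denotes the convex hull. Let $T(x)$ be Clarke's tangent cone to $\operatorname{epi}f$ at $p=(x,f(x))$. It is the closed convex cone of the vectors $w$ such that $\operatorname{dist}(p'+tw,\operatorname{epi}f)/t\to0$ as $t\downarrow0$ and $p'\to p$ in $\operatorname{epi}f$. Set

$$\bar\partial f(x):=\{\,g\mid\langle g,u\rangle\le\beta\ \text{ for all }(u,\beta)\in T(x)\,\},$$

$$f^\circ(x;u):=\limsup_{\substack{y\to x,\ f(y)\to f(x)\\ u'\to u,\ t\downarrow0}}\frac{f(y+tu')-f(y)}{t}.$$

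The function $f$ is *directionally Lipschitz* at $x$ if $f^\circ(x;u)<\infty$ for some $u$. This does not imply continuity at $x$.

We use the following theorem of Rockafellar [12]. A vector $w$ is interior to Clarke's tangent cone to a closed set $C$ at $p$ if and only if $p'+tw'\in C$ for all $p'\in C$ near $p$, all $w'$ near $w$ and all small $t>0$. For $C=\operatorname{epi}f$ it reads

$$\operatorname{int}T(x)=\{\,(u,\beta)\mid f^\circ(x;u)<\beta\,\}.\tag{2.1}$$

In particular $\langle g,u\rangle\le f^\circ(x;u)$ for $g\in\bar\partial f(x)$. We write $\hat\partial f(x)$ for the set of $g$ such that $f(y)\ge f(x)+\langle g,y-x\rangle+o(|y-x|)$.

In this section $f^\nu$ is any sequence of $C^1$ functions that epi-converges to $f$. This means that for each $y$ one has $\liminf f^\nu(y^\nu)\ge f(y)$ whenever $y^\nu\to y$, and $f^\nu(y^\nu)\to f(y)$ for some *recovery sequence* $y^\nu\to y$. The word "attentive" below is borrowed from [14].

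**2.1. Definition.** *A sequence $(\nu_k,x^k)$ is attentive at $x$ if $\nu_k\to\infty$, $x^k\to x$ and $f^{\nu_k}(x^k)\to f(x)$. Write $g^k=\nabla f^{\nu_k}(x^k)$. With the sequence ranging over all those attentive at $x$,*

*(i) $\partial_af(x)$ is the set of limits of $g^k$;*

*(ii) $\partial_a^\infty f(x)$ is the cone of limits of $\lambda_kg^k$ with $0<\lambda_k\to0$;*

*(iii) $f_a^\circ(x;u)$ is the supremum of $\limsup_k\langle g^k,u^k\rangle$ with $u^k\to u$.*

The first assertion of the next proposition is known [14, corollary 8.47]. Its proof follows that of [8, theorem 4.7].

**2.2. Proposition.** *One has $\hat\partial f(x)\subset\partial_af(x)$, so that $0\in\partial_af(x)$ at every local minimizer. Also $f^\circ(x;\cdot)\le f_a^\circ(x;\cdot)$.*

**Proof.** Let $g\in\hat\partial f(x)$ and $\varepsilon>0$. On a small closed ball about $x$, the function $f-\langle g,\cdot\rangle+\varepsilon|\cdot-x|$ has $x$ as its only minimizer. Let $x^\nu$ minimize on this ball the same expression with $f^\nu$ in place of $f$. Epi-convergence gives $x^\nu\to x$ and $f^\nu(x^\nu)\to f(x)$. For large $\nu$ the point $x^\nu$ is interior, so $|\nabla f^\nu(x^\nu)-g|\le\varepsilon$. A diagonal choice as $\varepsilon\downarrow0$ gives $g\in\partial_af(x)$.

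Now let $f_a^\circ(x;u)<\beta$. There is $\delta>0$ such that $\langle\nabla f^\nu(y),u'\rangle\le\beta$ whenever $|u'-u|\le\delta$ and

$$\nu\ge1/\delta,\qquad|y-x|\le\delta,\qquad|f^\nu(y)-f(x)|\le\delta.\tag{2.2}$$

Choose $r\le\delta$ so that $f^\nu\ge f(x)-\delta$ on $x+r\mathbb B$ for large $\nu$. Take $y$, $u'$ and $t>0$ with

$$|y-x|<r/2,\quad f(y)<f(x)+\delta/2,\quad|u'-u|\le\delta,\quad t|u'|<r/2,\quad t|\beta|<\delta/2,$$

and a recovery sequence $y^\nu\to y$. For large $\nu$, the function $\tau\mapsto f^\nu(y^\nu+\tau u')$ on $[0,t]$ starts below $f(x)+\delta/2$. Its derivative is at most $\beta$ as long as its value is at most $f(x)+\delta$. It therefore never reaches that level, and $f^\nu(y^\nu+tu')\le f^\nu(y^\nu)+t\beta$. In the limit $f(y+tu')\le f(y)+t\beta$. Hence $f^\circ(x;u)\le\beta$. □

A standard polarity argument reduces everything to the opposite inequality.

**2.3. Proposition.** *Suppose that $f_a^\circ(x;u)\le f^\circ(x;u)$ for all $u\ne0$. Then*

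$$f_a^\circ(x;\cdot)=f^\circ(x;\cdot).\tag{2.3}$$

*If $f$ is moreover directionally Lipschitz at $x$, then*

$$\bar\partial f(x)=\operatorname{con}\partial_af(x)+\operatorname{con}\partial_a^\infty f(x).\tag{2.4}$$

**Proof.** Let $\Sigma$ be the set of limits of $(g^k,-1)/|(g^k,-1)|$ along attentive sequences. It is nonempty and compact. Let $\Gamma$ be the open convex set of the $p$ with $\langle p,w\rangle<0$ for all $w\in\Sigma$.

For $p=(u,\beta)$, the conditions $p\in\Gamma$ and $f_a^\circ(x;u)<\beta$ are equivalent. Indeed, each says that for some $\delta>0$ one has $\langle(\nabla f^\nu(y),-1),p'\rangle\le0$ whenever $|p'-p|\le\delta$ and (2.2) holds.

By the hypothesis, proposition 2.2 and (2.1), the open convex sets $\Gamma$ and $\operatorname{int}T(x)$ agree off the line $u=0$. They have the same closure, so they coincide. This is (2.3).

If $f$ is directionally Lipschitz at $x$, then $\Gamma\neq\emptyset$, so $0\notin\operatorname{con}\Sigma$ and the convex cone generated by $\Sigma$ is closed. Its polar is $\operatorname{cl}\Gamma=T(x)$, so it is itself the polar of $T(x)$. The points of $\Sigma$ are the normalizations of the vectors $(g,-1)$ with $g\in\partial_af(x)$ and $(g,0)$ with $0\ne g\in\partial_a^\infty f(x)$. The section of the cone at height $-1$ gives (2.4). □

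## 3. Flat kernels

Following [8], $f$ is *strongly lsc* if it is lsc and each $x$ is a limit of continuity points $x^k$ of $f$ with $f(x^k)\to f(x)$. This implies the following property.

**3.1. Definition.** *A function $f$ is essentially lsc if it is lsc and the set $\{\,y\mid|y-x|<\varepsilon,\ f(y)<f(x)+\varepsilon\,\}$ has positive measure for all $x$ and all $\varepsilon>0$.*

We consider two kinds of averages. A *sequence of mollifiers* for a locally integrable $f$ is, as in [8], a sequence of probability densities $\psi^\nu$ with supports shrinking to $\{0\}$ such that the functions $f^\nu=f\star\psi^\nu$ are $C^1$.

A *kernel* will always mean a continuous log-concave probability density $\psi$ on $\mathbb R^n$. It defines

$$f_\theta(y):=\int f(y-\theta z)\psi(z)\,dz,$$

and we take $f^\nu=f_{\theta_\nu}$ with $\theta_\nu\downarrow0$. We call $f$ *admissible* if it is essentially lsc, locally bounded and, when the support of $\psi$ is unbounded, of polynomial growth. We write

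$$P(E):=\int_E\psi,\qquad L_s:=\{\psi\ge s\},\qquad\partial_v\psi:=\langle\nabla\psi,v\rangle.$$

We recall some elementary properties of kernels. A kernel decays exponentially, and it is locally Lipschitz on the open convex set $\{\psi>0\}$. On each line it is unimodal and absolutely continuous. Hence $\psi\in W^{1,1}$, $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$, and

$$\int_\ell|\partial_v\psi|=2\max_\ell\psi\tag{3.1}$$

for almost every line $\ell$ parallel to a unit vector $v$. In particular $\int_E|\nabla\psi|\to0$ as $P(E)\to0$. Unimodality also bounds the integral of $|\nabla\psi|$ over a unit cube by $2n$ times the maximum of $\psi$ on that cube. So there is $c>0$ such that, for every $r\ge0$,

$$\int_{|z|\ge R}(1+|z|)^r(\psi+|\nabla\psi|)\,dz\le C_re^{-cR}\qquad(R\ge0).\tag{3.2}$$

For admissible $f$ it follows that $f_\theta$ is $C^1$, with

$$\nabla f_\theta(y)=\frac1\theta\int f(y-\theta z)\nabla\psi(z)\,dz.\tag{3.3}$$

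The values of $f$ outside a neighborhood of $x$ contribute $o(1)$ to $f_\theta(y)$ and $\nabla f_\theta(y)$ as $y\to x$ and $\theta\downarrow0$. The same statements hold for all locally integrable $f$ when $\psi$ is Lipschitz with compact support.

A routine variant of [8, theorem 3.7] makes section 2 applicable.

**3.2. Proposition.** *In each of these settings, if $f$ is essentially lsc, then $f^\nu$ epi-converges to $f$.*

**Proof.** Lower semicontinuity gives $\liminf f^\nu(y^\nu)\ge f(x)$ when $y^\nu\to x$. Let $A$ be the set in definition 3.1. Since $f^\nu\to f$ locally in $L^1$, we have $\int_Af^\nu\to\int_Af$, and so $\inf_Af^\nu<f(x)+\varepsilon$ for large $\nu$. A diagonal choice yields a recovery sequence. □

For a half-space $H=\{z\mid\langle z,m\rangle\ge t\}$ with $|m|=1$, let $\sigma(H)$ be the integral of $\psi$ over the hyperplane $\partial H$. It is positive when $0<P(H)<1$. Integration along lines gives

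$$\int_H\nabla\psi=-\sigma(H)\,m.\tag{3.4}$$

The tangential derivatives thus cancel on $H$. Flatness requires them to be small before cancellation.

**3.3. Definition.** *A kernel $\psi$ is flat if for every $\tau>0$ there is $\eta>0$ such that*

$$\int_H|\partial_v\psi|\le\tau\,\sigma(H)$$

*for every half-space $H$ with $P(H)\le\eta$ and every unit vector $v$ parallel to $\partial H$.*

We also need a geometric form of this condition. For $\kappa>0$ and $0<s<\max\psi$, call $w$ a *$\kappa$-corner of level $s$* if there are unit vectors $m_1,m_2$ with

$$|m_1-m_2|\ge\kappa,\qquad\langle z-w,m_i\rangle\le0\quad\text{for all }z\in L_s,\ i=1,2.$$

The point $w$ need not belong to $L_s$; it lies on the edge of a wedge containing $L_s$. Let $\mu_\kappa(s)$ be the supremum of $\psi(w)$ over these points, or $0$ if there are none. The *wedge condition* is

$$\mu_\kappa(s)=o(s)\quad\text{as }s\downarrow0,\ \text{ for every }\kappa>0.\tag{W}$$

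**3.4. Proposition.** *Every flat kernel satisfies* (W).

**Proof.** Suppose that (W) fails. Then for some $\kappa>0$ and $\lambda\in(0,1)$, and for arbitrarily small $s$, there is a $\kappa$-corner $w$ of level $s$ with $\psi(w)\ge\lambda s$. Take $2s<\max\psi$.

Since $L_s$ has interior points, $m_1\ne-m_2$. Let $m$ and $v$ be the normalizations of $m_1+m_2$ and $m_1-m_2$. They are orthogonal, and

$$\tfrac\kappa2\,|\langle z-w,v\rangle|\le\langle w-z,m\rangle\qquad(z\in L_s).\tag{3.5}$$

The compact set $L_{2s}$ lies in the interior of $L_s$, so $D:=\min_{z\in L_{2s}}\langle w-z,m\rangle$ is positive. Put

$$H:=\{\,z\mid\langle w-z,m\rangle\le D\,\},\qquad A:=H\cap L_s.$$

The maximum of $\psi$ on $H$ is $2s$, and it is attained at some $z_0\in\partial H$. We make three estimates.

First, by (3.5), each line parallel to $v$ meets $A$ in a set of length at most $4D/\kappa$. By (3.1),

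$$P(A)\le\frac{2D}\kappa\int_H|\partial_v\psi|.$$

Second, log-concavity shows that $\{z\in H\mid\psi(z)\ge2^{1-k}s\}$ is contained in $z_0+k(A-z_0)$ for $k\ge1$. Summing over the layers between successive levels gives

$$P(H)\le\sum_{k\ge1}2^{2-k}s\,k^n\operatorname{vol}A\le C_nP(A),\qquad C_n:=4\sum_{k\ge1}k^n2^{-k}.$$

Third, for $z\in\partial H$ and $0<t<1$,

$$\psi((1-t)z+tw)\ge\psi(z)^{1-t}\psi(w)^t\ge\tfrac\lambda2\,\psi(z).$$

The map $(z,t)\mapsto(1-t)z+tw$ is injective, takes values in $H$, and has Jacobian $D(1-t)^{n-1}$. Therefore

$$P(H)\ge\frac{\lambda D}{2n}\,\sigma(H).$$

Together these estimates give

$$\int_H|\partial_v\psi|\ge\frac{\kappa\lambda}{4nC_n}\,\sigma(H)>0.$$

Since $P(H)\le\int\min(\psi,2s)\to0$ as $s\downarrow0$, the kernel is not flat. □

A convex body is *smooth* if it has only one unit outer normal at each boundary point. If the support $S$ of $\psi$ is compact and smooth, then

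$$\mu_\kappa(s)=0\quad\text{for each }\kappa>0\text{ and all sufficiently small }s.\tag{3.6}$$

Otherwise there would be $\kappa$-corners in $S$ of levels tending to $0$, and a cluster point of these would be a point of $S$ with two unit outer normals.

The next proposition is the main estimate. It shows that a jump across the boundary of $E$ determines the sign of a derivative, however the function varies inside $E$.

**3.5. Proposition.** *Let $\psi$ satisfy* (W). *Let $0<\delta<|u|$ and $M\ge1$, and let $K$ be the closed convex cone generated by $u+\delta\mathbb B$. There is $\eta\in(0,\delta)$ with the following property. If $E$ is a Borel set with $E+K\subset E$ and $P(E)\le\eta$, and $h$ is measurable with $\mathbf 1_E\le h\le M\mathbf 1_E$, then*

$$\int h\,\partial_{u'}\psi\le0\qquad\text{whenever }|u'-u|\le\eta.$$

*If $\psi$ is Lipschitz with smooth compact support, $\eta$ can be chosen so that this holds for every locally integrable $h\ge0$ that vanishes off $E$.*

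**Proof.** Put $\gamma=\delta/(2\sqrt n)$ and $\kappa=\gamma/(2|u|)$. Let $u_1,\dots,u_{2n}\in K$ be the vectors $u\pm\delta e_i$, where the $e_i$ are the coordinate vectors. Let $Z_j$ be the set of points where $\psi$ is positive and differentiable and

$$\partial_{u_j}\psi\ge\gamma|\nabla\psi|>0,$$

and put $Z=\bigcup_jZ_j$. Since $\max_j\partial_{u_j}\psi\ge\partial_u\psi+2\gamma|\nabla\psi|$,

$$\partial_{u'}\psi\le-\tfrac\gamma2|\nabla\psi|\quad\text{a.e. off }Z,\quad\text{for }|u'-u|\le\gamma/2.\tag{3.7}$$

Fix $\lambda\in(0,1)$, to be chosen at the end. Take $s_0\in(0,\max\psi)$ with $\mu_\kappa(s)\le\lambda s$ for $s\le s_0$. The function $z\mapsto P(z+K)$ is continuous and positive on the compact set $L_{s_0}$. Choose $\eta\le\gamma/2$ smaller than its minimum there. Then $\psi<s_0$ on $E$.

Let $w\in E\cap Z_j$, let $\ell$ be the line $t\mapsto w+tu_j$, and put $s=\max_\ell\psi$. Since $\psi$ increases along $\ell$ at $w$, this maximum is attained at some $t>0$, hence in $E$. Thus $\psi(w)\le s<s_0$.

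We claim that $w$ is a $\kappa$-corner of level $s$. The nonempty open convex set $\{\psi>s\}$ misses $\ell$ and has closure $L_s$. Separation gives a unit vector $m_1\perp u_j$ with $\langle z-w,m_1\rangle\le0$ on $L_s$. By log-concavity, $m_2=-\nabla\psi(w)/|\nabla\psi(w)|$ satisfies the same inequality on $L_{\psi(w)}\supset L_s$. Finally,

$$2|u|\,|m_1-m_2|\ge\langle m_1-m_2,u_j\rangle\ge\gamma.$$

This proves the claim, and so $\psi(w)\le\lambda s$.

The same argument applies to every point of $\ell\cap E\cap Z_j$. This set therefore lies in the part of $\ell$ on which $\psi$ rises from $0$ to $\lambda s$. On the other hand, $\ell\cap E$ contains a half-line on which $\psi$ falls from $s$ to $0$. So on almost every line parallel to $u_j$,

$$\int_{\ell\cap E\cap Z_j}\partial_{u_j}\psi\,dt\le\lambda\int_{\ell\cap E}|\partial_{u_j}\psi|\,dt.$$

Put $I=\int_E|\nabla\psi|$ and $J=\int_{E\cap Z}|\nabla\psi|$. Integrating over the lines and summing over $j$, we obtain $J\le(2n\lambda/\kappa)I$. By (3.7),

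$$\int h\,\partial_{u'}\psi\le-\tfrac\gamma2(I-J)+2M|u|J.$$

The right side is nonpositive if $\lambda$ is small enough in terms of $n$, $u$, $\delta$ and $M$.

When the support is compact and smooth, (3.6) allows us to take $\lambda=0$ in choosing $s_0$. The inequality $0<\psi(w)\le\lambda s$ is then impossible. So $E\cap Z$ is empty, and (3.7) gives the conclusion. □

## 4. Mollifier subgradients

We begin with the sets of [8]. For a sequence of mollifiers, $\partial_\psi f(x)$ is the set of cluster points of $\nabla f^\nu(x^\nu)$ with $x^\nu\to x$. The set $\partial_\Psi f(x)$ is its union over all sequences of mollifiers, and

$$\partial_Cf(x):=\Big\{\,g\ \Big|\ \langle g,u\rangle\le\limsup_{y\to x,\ t\downarrow0}\frac{f(y+tu)-f(y)}t\ \text{ for all }u\,\Big\}.$$

**4.1. Theorem.** *Let $f$ be locally integrable and essentially lsc. There is a sequence of $C^\infty$ mollifiers, depending on $f$, such that*

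$$\partial_\psi f(x)=\partial_\Psi f(x)=\partial_Cf(x)\qquad\text{for all }x\in\mathbb R^n.$$

**Proof.** Averaging preserves local upper bounds on difference quotients, so $\partial_\psi f\subset\partial_\Psi f\subset\partial_Cf$ for every sequence, as in [8, theorem 4.10].

For an open set $O$, let $G(O)$ be the convex set of the vectors $-\int f\nabla\phi$, where $\phi\in C_c^\infty(O)$ is a probability density. We claim that $\partial_Cf(x)\subset\operatorname{cl}G(O)$ for $x\in O$. If $g\notin\operatorname{cl}G(O)$, there are $u$ and $\beta<\langle g,u\rangle$ with $\langle\cdot,u\rangle\le\beta$ on $G(O)$. For any sequence of $C^\infty$ mollifiers, $\langle\nabla f^\nu,u\rangle\le\beta$ then holds on a fixed ball about $x$ for large $\nu$. Integrating from a recovery sequence at $y$ gives $f(y+tu)\le f(y)+t\beta$ for $y$ near $x$ and small $t>0$. So $g\notin\partial_Cf(x)$, as claimed.

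For each $k$, take a finite $1/k$-net of $k\mathbb B$. For each $y$ in the net, let $O_y$ be the open ball of radius $2/k$ about $y$. Choose a nonempty finite family of densities $\phi\in C_c^\infty(O_y)$ whose vectors $-\int f\nabla\phi$ come within $1/k$ of every point of $G(O_y)\cap k\mathbb B$. List the mollifiers $\phi(y-\cdot)$, those of stage $k$ before those of stage $k+1$.

Let $g\in\partial_Cf(x)$ and let $k$ be large. Some point $y$ of the $k$th net has $|y-x|\le1/k$. By the claim, some index $\nu$ of stage $k$ has $|\nabla f^\nu(y)-g|\le2/k$. Hence $g\in\partial_\psi f(x)$. □

Thus the bound $\partial_Cf$ cannot be improved as long as all mollifiers and all sequences $x^\nu\to x$ are allowed. We now turn to attentive sequences and $\bar\partial f$.

**4.2. Proposition.** *Let $f$ be locally integrable and essentially lsc, and let $u\ne0$. Then $f_a^\circ(x;u)\le f^\circ(x;u)$ in each of the following cases:*

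*(i) $f$ is continuous at $x$, and the $f^\nu$ come from any sequence of mollifiers;*

*(ii) $f$ is admissible, and the $f^\nu$ come from a kernel satisfying* (W);

*(iii) the $f^\nu$ come from a Lipschitz kernel with smooth compact support.*

**Proof.** Let $f^\circ(x;u)<\beta$. Translate $x$ to the origin, and subtract from $f$ an affine function with value $f(0)$ at $0$ and slope $\beta$ in direction $u$. This does not change which sequences are attentive. We may thus assume that $f(0)=0$ and $f^\circ(0;u)<0$, and we must show that $f_a^\circ(0;u)\le0$.

There are $c>0$, a cone $K$ as in proposition 3.5, and a closed ball $N$ about $0$ such that $f\ge-c$ on $N$ and

$$f(y')\le f(y)\qquad\text{if }\ y,y'\in N,\quad y'-y\in K,\quad f(y)\le2c.\tag{4.1}$$

In case (i), shrink $N$ so that $f\le2c$ on $N$. Then $f$ is nonincreasing along $K$ on $N$, and so is $f^\nu$ on a smaller ball for large $\nu$. This settles case (i).

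In the other cases define, with $\inf\emptyset=\infty$,

$$\Phi(y):=\min\big\{\,2c,\ \inf\{f(y')\mid y'\in N,\ y-y'\in K\}\,\big\}.$$

This function takes values in $[-c,2c]$ and is nonincreasing along $K$ on all of $\mathbb R^n$. It is lsc, because $N$ is compact and $K$ is closed. By (4.1), it equals $\min(f,2c)$ on $N$.

Put $q=(f-2c)_+\mathbf 1_N$ and $F=\Phi+q$. Then $F=f$ on $N$, and

$$F=\min(\Phi,c)+\int_c^{2c}h_s\,ds,\qquad h_s:=\mathbf 1_{\{\Phi>s\}}+q/c.\tag{4.2}$$

Since $q>0$ only where $\Phi=2c$, the function $h_s$ vanishes off $\{\Phi>s\}$ for $c\le s<2c$. On that set $h_s\ge1$. In case (ii) we also have $h_s\le M:=1+\sup q/c<\infty$.

Consider an attentive sequence, which we write as $\theta\to0$, $y\to0$, $f_\theta(y)\to0$. Since $F=f$ on $N$, we have $F_\theta(y)\to0$ and $\nabla F_\theta(y)-\nabla f_\theta(y)\to0$. The negative part $F_-$ is bounded, and it tends to $0$ at the origin by lower semicontinuity. Hence $(F_-)_\theta(y)\to0$, and so $(F_+)_\theta(y)\to0$.

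The sets $E_s=\{z\mid\Phi(y-\theta z)>s\}$ satisfy $E_s+K\subset E_s$, and for $s\ge c$,

$$P(E_s)\le c^{-1}(F_+)_\theta(y)\to0.$$

Apply proposition 3.5 to $E_s$ and $z\mapsto h_s(y-\theta z)$. By (3.3), from some index on,

$$\langle\nabla(h_s)_\theta(y),u'\rangle\le0\qquad\text{for all }s\in[c,2c)\text{ and }|u'-u|\le\eta.$$

The average of $\min(\Phi,c)$ is also nonincreasing in these directions $u'$, which belong to $K$. By (4.2) and Fubini's theorem, $\langle\nabla F_\theta(y),u'\rangle\le0$. Therefore $f_a^\circ(0;u)\le0$. □

Case (i) and proposition 2.3 already contain the equality $\operatorname{con}\partial_\psi f=\partial_Cf$ of [8]. Indeed, for locally Lipschitz $f$ one has $\partial_af=\partial_\psi f$, $\partial_a^\infty f=\{0\}$ and $\bar\partial f=\partial_Cf$. At a jump, a condition on the kernel cannot be avoided.

**4.3. Proposition.** *If a kernel $\psi$ is not flat, there are a strongly lsc function $f$, the sum of a bounded function and a linear one, and a sequence $\theta_k\downarrow0$, such that $f$ is directionally Lipschitz at $0$ and*

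$$0\in\partial_af(0),\qquad0\notin\bar\partial f(0).$$

**Proof.** There are $\tau>0$, half-spaces $H_k=\{z\mid\langle z,m_k\rangle\ge t_k\}$ with $|m_k|=1$, and unit vectors $v_k\perp m_k$ such that

$$P(H_k)\to0,\qquad\int_{H_k}|\partial_{v_k}\psi|>\tau\sigma_k,\qquad\sigma_k:=\sigma(H_k)>0.$$

We pass freely to subsequences, and assume that $m_k\to m$ and $v_k\to v$.

We first choose the heights beyond the jump. By (3.4), the positive and negative parts of $\partial_{v_k}\psi$ have equal integrals over $H_k$. Approximating the indicator of $\{\partial_{v_k}\psi>0\}$, we find a continuous $\pi_k:\mathbb R^n\to[0,1]$ with $\int_{H_k}\pi_k\,\partial_{v_k}\psi\ge\tau\sigma_k/4$. The two vectors

$$\int_{H_k}(1+\pi_k)\nabla\psi\qquad\text{and}\qquad\int_{H_k}(2-\pi_k)\nabla\psi$$

add up to $-3\sigma_km_k$. After replacing $\pi_k$ by $1-\pi_k$ if necessary, the vector $\xi_k:=\int_{H_k}(1+\pi_k)\nabla\psi$ therefore satisfies

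$$|\langle\xi_k,v_k\rangle|\ge\tau\sigma_k/4,\qquad-\langle\xi_k,m_k\rangle\le3\sigma_k/2.$$

Put $\theta_k=|\xi_k|>0$, and assume that $\xi_k/\theta_k\to\xi$. Then $-\langle\xi,m\rangle\le(6/\tau)|\langle\xi,v\rangle|$, so the unit vector $\xi$ is not $-m$.

Since $\theta_k\le2\int_{H_k}|\nabla\psi|$, we have $\theta_k\to0$. The $t_k$ are bounded below because $P(H_k)\to0$, and (3.2) then gives $|t_k|=O(\log(1/\theta_k))$. Put $\rho_k=\theta_k^{1/2}$. We may assume that $\rho_{k+1}\le\rho_k/4$ and $\theta_k|t_k|\le\rho_k/2$. Set

$$p_k:=4\rho_kv,\qquad y_k:=p_k+\theta_kt_km_k.$$

The balls $p_k+2\rho_k\mathbb B$ are disjoint and accumulate only at $0$.

We now build the function. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $\mathbb B$ and supported in $2\mathbb B$. With $\chi_k(x)=\chi((x-p_k)/\rho_k)$, define

$$\omega(x):=\langle x,m\rangle+\sum_k\chi_k(x)\langle x-p_k,m_k-m\rangle,\qquad\pi(x):=\sum_k\chi_k(x)\,\pi_k\Big(\frac{y_k-x}{\theta_k}\Big).$$

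The $k$th summand of $\omega$ is $O(|m_k-m|\,|x|)$, and its gradient is $O(|m_k-m|)$. So $\omega$ is $C^1$, with $\omega(0)=0$ and $\nabla\omega(0)=m$. After discarding finitely many terms, $|\nabla\omega-m|\le1/2$ everywhere. The function $\pi$ takes values in $[0,1]$ and is continuous off the origin. Put

$$b:=(1+\pi)\mathbf 1_{\{\omega<0\}},\qquad f:=b-\langle\xi,\cdot\rangle.$$

The function $b$ is nonnegative, vanishes where $\omega\ge0$, and is continuous where $\omega\ne0$. Every zero of $\omega$ is a limit of points with $\omega>0$. Thus $f$ is strongly lsc.

Let $u=m+\xi$, so that $\langle u,m\rangle=\langle u,\xi\rangle>0$. If $y\to0$ and $f(y)\to0$, then eventually $\omega(y)\ge0$. Then also $\omega(y+tu')\ge0$ for $u'$ near $u$ and small $t>0$. Hence $f^\circ(0;u)=-\langle\xi,u\rangle<0$. So $f$ is directionally Lipschitz at $0$, and $0\notin\bar\partial f(0)$.

Finally, let $|z|\le1/(2\rho_k)$. The point $x=y_k-\theta_kz$ lies in $p_k+\rho_k\mathbb B$, and since $p_k\perp m$,

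$$\omega(x)=\langle x-p_k,m_k\rangle=\theta_k\big(t_k-\langle z,m_k\rangle\big).$$

So $b(y_k-\theta_kz)=(1+\pi_k(z))\mathbf 1_{H_k}(z)$ for almost all such $z$. By (3.2), the remaining $z$ contribute $o(\theta_k)$ to the integrals against $\psi$ and $\nabla\psi$. It follows that

$$0\le b_{\theta_k}(y_k)\le2P(H_k)+o(1),\qquad\nabla b_{\theta_k}(y_k)=\xi_k/\theta_k+o(1).$$

Therefore $f_{\theta_k}(y_k)\to0=f(0)$ and $\nabla f_{\theta_k}(y_k)\to0$. □

We can now state the main result.

**4.4. Theorem.** *Let $\psi$ be a continuous log-concave probability density on $\mathbb R^n$. The following properties are equivalent, where (c), (d) and (e) are required for every admissible $f$ and every sequence $\theta_\nu\downarrow0$.*

*(a) $\psi$ is flat.*

*(b) $\psi$ satisfies the wedge condition* (W).

*(c) $f_a^\circ(x;u)=f^\circ(x;u)$ for all $x$ and $u$.*

*(d) At every point $x$ where $f$ is directionally Lipschitz,*

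$$\bar\partial f(x)=\operatorname{con}\partial_af(x)+\operatorname{con}\partial_a^\infty f(x).$$

*(e) At every such point, $0\in\partial_af(x)$ implies $0\in\bar\partial f(x)$.*

**Proof.** Proposition 3.4 gives (a)⇒(b). Propositions 4.2(ii) and 2.3 give (b)⇒(c)⇒(d). Since $0\in\partial_a^\infty f(x)$, (d) implies (e). Proposition 4.3 gives (e)⇒(a). □

An unbounded function can put a large weight on a very small part of the kernel, and the criterion changes.

**4.5. Theorem.** *Let $\psi$ be a Lipschitz log-concave probability density with compact support $S$. The following are equivalent:*

*(a) $S$ is smooth;*

*(b) property 4.4(c) holds for all locally integrable, essentially lsc $f$ and all $\theta_\nu\downarrow0$;*

*(c) property 4.4(d) holds for all such $f$ and $\theta_\nu$.*

**Proof.** Propositions 4.2(iii) and 2.3 give (a)⇒(b)⇒(c). Suppose now that $S$ has two unit outer normals at a point $p$, which forces $n\ge2$. We show that (c) fails.

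Choose $z_k\to p$ in the interior of $S$ such that $\psi$ is differentiable at $z_k$ and $z_k$ is a Lebesgue point of $\nabla\psi$. Since $\psi(p)=0$, concavity of $\log\psi$ gives

$$\frac{|\nabla\psi(z_k)|}{\psi(z_k)}\ge\frac{\log(\max\psi/\psi(z_k))}{\operatorname{diam}S}\to\infty.$$

We may assume that $\nabla\psi(z_k)/|\nabla\psi(z_k)|\to\xi$. Choose a unit outer normal $m\ne-\xi$ at $p$. Put $t_k=\langle z_k,m\rangle-1/k$ and $H_k=\{z\mid\langle z,m\rangle\ge t_k\}$. Then $P(H_k)\to0$.

Let $\pi_k\ge0$ be a continuous bump centered at $z_k$, of integral $1/|\nabla\psi(z_k)|$. If it is concentrated enough, it is supported in $S\cap\operatorname{int}H_k$, and

$$\int\pi_k\psi\to0,\qquad\int\pi_k\nabla\psi\to\xi.$$

Take a unit vector $v\perp m$ and put $y_k=2^{-k}v+\theta_kt_km$. Choose $\theta_k\downarrow0$ so fast that $\sum_k\theta_k^n\int\pi_k<\infty$ and the sets $y_k-\theta_kS$ lie in the disjoint balls $2^{-k}v+2^{-k-2}\mathbb B$. Define

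$$f(x):=\mathbf 1_{\{\langle x,m\rangle<0\}}+\sum_k\pi_k\Big(\frac{y_k-x}{\theta_k}\Big).$$

This function is locally integrable and nonnegative. It vanishes on a closed half-space and is continuous on the complement, so it is strongly lsc.

Almost everywhere on $S$ we have $f(y_k-\theta_kz)=\mathbf 1_{H_k}(z)+\pi_k(z)$. Hence $f_{\theta_k}(y_k)\to0=f(0)$ and $\theta_k\nabla f_{\theta_k}(y_k)\to\xi$, so that $\xi\in\partial_a^\infty f(0)$. Also $0\in\partial_af(0)$, because $0$ is a minimizer.

For $u=m+\xi$ we have $f^\circ(0;u)=0<\langle\xi,u\rangle$. So $f$ is directionally Lipschitz at $0$ and $\xi\notin\bar\partial f(0)$. This contradicts (c). □

**4.6. Example.** For $n=1$ every kernel is flat. The following kernels are flat in every dimension.

(i) *Kernels with smooth compact support.* This follows from (3.6) and theorem 4.4.

(ii) *Radial kernels,* among them the gaussian. Here $L_s=r(s)\mathbb B$, and $t\mapsto r(e^{-t})$ is positive, nondecreasing and concave for large $t$. So $r(\lambda s)/r(s)\to1$ as $s\downarrow0$, for fixed $\lambda\in(0,1)$. Suppose that $\psi(w)\ge\lambda s$, and that a unit vector $m$ satisfies $\langle z-w,m\rangle\le0$ on $L_s$. Then $\langle w,m\rangle\ge r(s)$ and $|w|\le r(\lambda s)$, so $|m-w/|w||\to0$ uniformly. This gives (W).

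(iii) *Kernels $\psi=e^{-U}$, with $U$ of class $C^2$ on $\{\psi>0\}$ and $|\nabla^2U|=o(|\nabla U|^2)$ as $U\to\infty$.* Suppose that $w_k$ are $\kappa$-corners of levels $s_k\to0$ with $\psi(w_k)\ge\lambda s_k$. A corner is not interior to $L_{s_k}$, so $\psi(w_k)\le s_k$. Put

$$U_k(z)=U\big(w_k+z/|\nabla U(w_k)|\big)-U(w_k),$$

and assume that the unit vectors $\nabla U_k(0)$ tend to $d$. Along a segment of bounded length issuing from $0$, the function $U_k$ stays bounded and $\nabla^2U_k=o(1)$ for as long as $|\nabla U_k|\le2$. Hence $U_k\to\langle d,\cdot\rangle$ locally uniformly. Any limit $m$ of the normals at $w_k$ then satisfies $\langle z,m\rangle\le0$ on the half-space $\langle d,z\rangle<\log\lambda$, so $m=d$. This contradicts $|m_1-m_2|\ge\kappa$, and (W) holds.

Case (iii) includes the kernel proportional to $\prod_i\exp(-1/(1-z_i^2))$ on the cube $(-1,1)^n$. For $n\ge2$ its support is not smooth, so the criteria of theorems 4.4 and 4.5 differ. □

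**4.7. Example.** Let $n\ge2$, and let $\psi(z)=\prod_i\phi(z_i)$ be a kernel such that $\phi$ vanishes on $[1,\infty)$ and $\phi(t)$ is comparable to $(1-t)^r$ as $t\uparrow1$, for some $r>0$. Then $\psi$ is not flat. Indeed, take

$$H=\{\,z\mid\textstyle\sum_i(1-z_i)\le\varepsilon\,\}$$

and a fixed unit vector $v$ parallel to $\partial H$. By (3.1) and scaling, both $\int_H|\partial_v\psi|$ and $\sigma(H)$ are comparable to $\varepsilon^{nr+n-1}$ as $\varepsilon\downarrow0$.

Up to dilation, this covers the kernel obtained by applying the same Steklov average twice, used in [9] and [8, theorem 5.5], and the product Beta$(2,2)$ kernel of [11]. □

## 5. Stationary points

For a flat kernel, the optimality condition of [8] can be sharpened to one that implies Clarke's at directionally Lipschitz points.

**5.1. Corollary.** *Let $\psi$ be flat, and let $f$ be admissible and directionally Lipschitz at $x$. Then*

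$$\hat\partial f(x)\subset\partial_af(x)\subset\bar\partial f(x).$$

*In particular, $0\in\bar\partial f(x)$ whenever there are $x^\nu\to x$ with $\nabla f^\nu(x^\nu)\to0$ and $\limsup f^\nu(x^\nu)\le f(x)$.*

**Proof.** The inclusions follow from proposition 2.2 and theorem 4.4(d). The sequence in the last assertion is attentive by proposition 3.2. □

The condition on the values is a hypothesis on the iterates. It holds for convergent sequences of global minimizers of the $f^\nu$. It does not follow from smallness of the gradients, as the example in the introduction shows.

**5.2. Example.** Let $\varphi,G_1,\dots,G_l$ be $C^1$, let $X=\{G_i\le0,\ i=1,\dots,l\}$, and let $x\in X$. Assume that some $u$ satisfies $\langle\nabla G_i(x),u\rangle<0$ for all $i$ with $G_i(x)=0$. Let $f$ be admissible, with $f=\varphi$ on $X$ and $f\ge\varphi(x)+\varepsilon$ at the points outside $X$ near $x$, for some $\varepsilon>0$. No other regularity of the penalty is assumed.

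Near $(x,f(x))$, the epigraph of $f$ is described by the smooth inequalities $G_i(y)\le0$ and $\varphi(y)\le\alpha$. So $f$ is directionally Lipschitz at $x$, and the usual description of the normals to such a set [14, theorem 6.14] gives

$$\hat\partial f(x)=\bar\partial f(x)=\Big\{\,\nabla\varphi(x)+\sum_i\lambda_i\nabla G_i(x)\ \Big|\ \lambda_i\ge0,\ \lambda_iG_i(x)=0\,\Big\}.$$

For a flat kernel, $\partial_af(x)$ is this same set. Thus $0\in\partial_af(x)$ is exactly the Karush–Kuhn–Tucker condition. □

**5.3. Example.** With the twice iterated Steklov average, this conclusion fails even for a piecewise affine function and strict local minimizers of its averages. In the plane, let $\psi(z)=(1-|z_1|)_+(1-|z_2|)_+$ and

$$f(x)=4x_1+3x_2+\mathbf 1_{\{x_1+x_2<0\}}+\mathbf 1_{\{x_1+x_2<0<x_2\}}.$$

This function is strongly lsc and of the type in example 5.2. The origin is not stationary, since $f(-t,t)=-t$ and $\bar\partial f(0)=(4,3)-\mathbb R_+(1,1)$.

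For $y=\theta(1-a_1,1-a_2)$ with $a_1,a_2>0$ and $a_1+a_2<1$, integration over two triangles gives

$$f_\theta(y)=\theta(7-4a_1-3a_2)+Q(a),\qquad Q(a)=\frac{(a_1+a_2)^4+a_1^4+4a_1^3a_2}{24}.$$

At $a=(\varepsilon,\varepsilon)$,

$$\nabla Q=\varepsilon^3\,(2,\ 3/2),\qquad\nabla^2Q=\varepsilon^2\begin{pmatrix}7/2&5/2\\5/2&2\end{pmatrix},$$

and this matrix is positive definite. For $\theta<1/16$ and $\varepsilon=(2\theta)^{1/3}$, the point $y_\theta=\theta(1-\varepsilon)(1,1)$ is therefore a strict local minimizer of $f_\theta$. Yet $y_\theta\to0$ and $f_\theta(y_\theta)\to f(0)$. By corollary 5.1, this cannot happen for this $f$ with a flat kernel. □

**5.4. Example.** The directional Lipschitz assumption cannot be dropped from theorem 4.4(d) or (e) for any kernel on $\mathbb R^2$. Consider the strongly lsc function

$$f(x)=x_2+\mathbf 1_{\{|x_1|>x_2^2\}}.$$

From a point near $0$ with $|y_1|\le y_2^2$, one can decrease $y_2$ by $t$ and restore this inequality by changing $y_1$ by at most $2|y_2|t$. So $((0,-1),-1)\in T(0)$, and $0\notin\bar\partial f(0)$.

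Let $y_\theta$ minimize $f_\theta$ on $R=[-1,1]\times[0,1]$. Recovery sequences at the points $(0,t)$, for small $t>0$, give $\limsup f_\theta(y_\theta)\le0$. The origin is the only point of $R$ where $f\le0$. By epi-convergence, $y_\theta\to0$ and $f_\theta(y_\theta)\to0$.

On the side $y_2=0$, however, $f_\theta\to1$ uniformly, because $P(\{z\mid|y_1-\theta z_1|\le\theta^2z_2^2\})\to0$ uniformly in $y_1$. So $y_\theta$ is interior to $R$ for small $\theta$, and $\nabla f_\theta(y_\theta)=0$. Thus $0\in\partial_af(0)$. □
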